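\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Best $L_1$ Under-approximations in the Uniform Norm\\[4pt]
\large Convergence on Intervals, Divergence on Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The template method in certified global optimization replaces a semialgebraic function by the polynomial of given degree that lies below it and is closest to it in $L_1$. We ask whether these polynomials converge uniformly as the degree grows. On an interval they do, and for non-analytic functions they attain the order of best uniform approximation. On a triangle they can be unbounded. Our main result concerns boxes, where the method is used and where no formula for the optimal polynomials is available. In every dimension $n\ge3$ we give an explicit continuous semialgebraic function for which, along a sequence of degrees, the minimum of every best under-approximation tends to $-\infty$ at a polynomial rate. For $n\ge4$ the function can be taken concave and Lipschitz. The proof combines a Pohozaev-type identity for optimal cubature formulas with an analysis of the problem along the ellipses that run close to a diagonal of the box.
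\end{abstract}

\section{Introduction}

\subsection{Polynomial Substitutes for Semialgebraic Functions}

Sums of squares (SOS) relaxations certify lower bounds for semialgebraic functions at the cost of one extra variable for each root or quotient. The template method of Allamigeon, Gaubert, Magron and Werner~\cite{AGMW} keeps the number of these variables small. One of its devices \cite[Sect.~4.2.2]{AGMW} is to replace a constituent $f$ of the objective by a polynomial $h_d\le f$ of degree at most $d$, chosen as close as possible to $f$ in $L_1$. One expects the resulting bound $\min h_d$ to approach $\min f$ as $d$ grows. This can fail badly.

\begin{example}\label{ex}
On $K=[-1,1]^3$, let
\[
s:=\frac{x_1+x_2+x_3}{3},\qquad r:=\Bigl(\sum_{i=1}^3(x_i-s)^2\Bigr)^{1/2},\qquad f:=-(s^2+r^3)^{1/8}.
\]
Then $f$ is continuous and $-1.21\le f\le0$. Yet for all large $d\equiv3\pmod 4$, every best under-approximation satisfies $\min_K h_d\le-d^{1/13}$ (Theorem~\ref{th:box}).
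\end{example}

\subsection{The Uniform Convergence Problem}

Let $K\subset\R^n$ be a convex body, $\mu$ the Lebesgue measure on $K$, and $\R_d[x]$ the space of polynomials of total degree at most $d$. For $f\in C(K)$, put
\begin{equation}\label{eq:P}
m_d:=\min\Bigl\{\int (f-h)\,d\mu\ :\ h\in\R_d[x],\ h\le f\text{ on }K\Bigr\}.
\end{equation}
A minimizer $h_d$ is called a \emph{best under-approximation} of degree $d$. The problem is affinely invariant. Let $\delta_d(f):=\min_{p\in\R_d[x]}\|f-p\|_\infty$. Then $m_d\le2\mu(K)\delta_d(f)$, so $h_d\to f$ in $L_1$. An optimization method needs more, which leads to our question:
\begin{quote}
\emph{If $f$ is continuous and semialgebraic, does $h_d$ converge to $f$ uniformly?}
\end{quote}

\subsection{One-sided Approximation in the Literature}

On an interval, Problem~\eqref{eq:P} goes back to Markov and Stieltjes. Its duality with positive quadrature is treated by Bojanic and DeVore~\cite{BD} and in Pinkus' book~\cite{Pinkus}. Minimizers need not be unique~\cite{PT}. The size of $m_d$ has been studied from Freud~\cite{Freud} onwards; see for instance~\cite{MMN}. For two-sided $L_1$ approximation on an interval, Nakatsukasa and Townsend~\cite{NT} study the localization of the error near singularities.

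In polynomial optimization, Lasserre~\cite{Las} proves $L_1$ convergence of under-approximations of value functions, and almost uniform convergence of their running maxima. Convex under-approximations are considered in~\cite{LT}. Rates for the optimal values of related hierarchies are obtained in \cite{KH,KHJ,STL}. In~\cite{KH}, uniform boundedness of optimal one-sided approximants of an indicator function is a hypothesis.

Uniform convergence for semialgebraic $f$ is asserted in \cite[Appendix~B.1]{AGMW} and used in the convergence analysis of the template method, but the argument there only establishes optimality in $L_1$. We know of no earlier work that examines the question.

\subsection{Contribution}

The answer depends on the dimension.
\begin{itemize}
\item \textbf{Intervals.} Every continuous $f$ satisfies $\|f-h_d\|_\infty\le Cd\,\delta_d(f)$, and the order $d$ is sharp. For semialgebraic $f$ the convergence is uniform, and the factor $d$ can be dropped unless $f$ is analytic (Theorem~\ref{th:int}).
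\item \textbf{Triangles and balls.} Divergence occurs on a triangle, hence already in dimension two, and on balls of dimension at least three. Here classical quadrature gives the exact order of the error at a boundary point (Theorem~\ref{th:tri}).
\item \textbf{Boxes.} Divergence occurs on every box of dimension $n\ge3$, for every choice of minimizers (Theorem~\ref{th:box}). This is the main result, and it is in the exact setting of~\cite{AGMW}. The square remains open.
\end{itemize}

Section~\ref{sec:cub} recalls the link with cubature. Sections~\ref{sec:int}, \ref{sec:exp} and~\ref{sec:box} treat the three items in turn. Section~\ref{sec:tem} draws the consequences for the template method and gives a remedy. The technical proofs are collected in the appendix.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants never depend on the degree, the minimizer or the cubature. The symbol $O(d^{-\infty})$ means $O(d^{-L})$ for every $L$. Finally, $\Delta(s):=\sqrt{1-s^2}+1/d$ for $|s|\le1$.

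\section{Application of Cubature to One-sided Approximation}\label{sec:cub}

Both lemmas of this section are standard, and we include their short proofs.

\begin{definition}
A \emph{cubature of degree $d$} is a positive measure $\nu$ on $K$ such that $\Lambda(g):=\int g\,d\mu-\int g\,d\nu$ vanishes on $\R_d[x]$. It is \emph{optimal} for $f$ if it maximizes $\Lambda(f)$.
\end{definition}

\begin{lemma}\label{lem:dual}
Optimal cubatures exist. If $\nu$ is one, then $\Lambda(f)=m_d$, and every best under-approximation equals $f$ on $\supp\nu$.
\end{lemma}

\begin{proof}
For any cubature, $m_d=\Lambda(f)+\int(f-h_d)\,d\nu$. So it suffices to find one with $\Lambda(f)=m_d$. The map $I(g):=\sup\{\int h\,d\mu: h\in\R_d[x],\,h\le g\}$ is superlinear on $C(K)$. The Hahn--Banach theorem gives a linear functional $\nu\ge I$ with $\nu(f)=I(f)$. It is positive and agrees with $\mu$ on $\R_d[x]$.
\end{proof}

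Now let $K=[-1,1]^n$ and $\T=\R/2\pi\mathbb Z$. Through $x_i=\cos\theta_i$, we view functions on $K$ as functions on $\T^n$. A measure on $K$ has a unique lift to $\T^n$ that is invariant under the sign changes of the $\theta_i$. We keep the letters $\mu,\nu,\Lambda$ for the lifts, so that $d\mu=2^{-n}\prod_i|\sin\theta_i|\,d\theta$. Averaging $e^{ik\cdot\theta}$ over sign changes gives a product of Chebyshev polynomials. Hence
\begin{equation}\label{eq:kill}
\Lambda(e^{ik\cdot\theta})=0\qquad\text{for }k\in\mathbb Z^n,\ \|k\|_1\le d.
\end{equation}
There is an even trigonometric polynomial $W$ of degree at most $d/n$ with
\begin{equation}\label{eq:W}
W(\tau)\asymp(1+d|\tau|)^{-4}\qquad(|\tau|\le\pi).
\end{equation}
Indeed, take the even part of $(F(\tau)+F(\tau-\pi/L))^2$, where $F(\tau)=\bigl(\frac{\sin(L\tau/2)}{L\sin(\tau/2)}\bigr)^2$ and $L=1+\lfloor d/2n\rfloor$.

\begin{lemma}\label{lem:mass}
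Let $\nu$ be a cubature of degree $d$ on $[-1,1]^n$. For every Borel set $A\subset\T^n$ we have $\nu(A)\lesssim\mu(A^+)$, where $A^+$ is the $1/d$-neighborhood of $A$.
\end{lemma}

\begin{proof}
Let $B$ be the ball of radius $1/d$ about $\theta$. Applying \eqref{eq:kill} to $\prod_iW(\cdot-\theta_i)$ gives $\nu(B)\lesssim d^{-n}\prod_i(|\sin\theta_i|+1/d)\lesssim\mu(B)$. Sum over a maximal $1/d$-separated subset of $A$.
\end{proof}

\section{Convergence on an Interval}\label{sec:int}

\begin{theorem}\label{th:int}
Let $f\in C[-1,1]$ and $d\ge4$, and let $h_d$ be any best under-approximation.
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\[
0\le f(x)-h_d(x)\le C\bigl(\log^2d+\Delta(x)^{-1}\bigr)\,\delta_d(f).
\]
Hence $\|f-h_d\|_\infty\lesssim d\,\delta_d(f)$, and the order $d$ cannot be improved.
\item[(b)] If $f$ is semialgebraic, then $h_d\to f$ uniformly. If moreover $f$ is not analytic on $[-1,1]$, then $\|f-h_d\|_\infty\le C_f\,\delta_d(f)$.
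\end{enumerate}
\end{theorem}

A nonnegative univariate polynomial is a weighted sum of two squares, and each square root can be recovered from its values on $\supp\nu$. This gives the first of the next two lemmas. They are proved in Appendices~\ref{ap:ker} and~\ref{ap:pui}.

\begin{lemma}\label{lem:ker}
Let $\nu$ be a cubature of degree $d\ge4$ on $[-1,1]$. Let $B\ge0$ be a continuous function on $[0,\pi]$ with $B(\tau)\lesssim B(\tau')$ for $|\tau-\tau'|\le1/d$. Suppose that $q\in\R_d[x]$ is nonnegative on $[-1,1]$ and that $q(\cos\tau)\le B(\tau)^2$ whenever $\cos\tau\in\supp\nu$. Then, for $\theta\in[0,\pi]$,
\[
\sqrt{q(\cos\theta)}\lesssim\int_0^\pi B(\tau)\Bigl(\frac{\Delta(\cos\tau)}{\Delta(\cos\theta)}\Bigr)^{1/2}\frac{d}{1+d|\theta-\tau|}\,d\tau .
\]
\end{lemma}

\begin{lemma}\label{lem:pui}
Let $f\in C[-1,1]$ be semialgebraic and not analytic. There exist $\beta>0$, finitely many $\theta_i\in[0,\pi]$ and polynomials $p_d\in\R_d[x]$ such that $\delta_d(f)\gtrsim d^{-\beta}$ and
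\[
0\le(p_d-f)(\cos\tau)\lesssim d^{-\beta}\sum_i(1+d|\tau-\theta_i|)^{-4}\qquad(0\le\tau\le\pi).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:int}]
Let $\nu$ be optimal and let $p\in\R_d[x]$ satisfy $p\ge f$. Then $q:=p-h_d\ge f-h_d\ge0$, and $q=p-f$ on $\supp\nu$. Note also that
\begin{equation}\label{eq:ratio}
\frac{\Delta(\cos\tau)}{\Delta(\cos\theta)}\le1+\frac{|\theta-\tau|}{\Delta(\cos\theta)}\le1+d|\theta-\tau|.
\end{equation}

(a) Choose $p$ with $0\le p-f\le2\delta_d(f)$ and take $B$ constant. Lemma~\ref{lem:ker} and the first inequality in \eqref{eq:ratio} give $\sqrt{q(x)}\lesssim\sqrt{\delta_d(f)}\,(\log d+\Delta(x)^{-1/2})$.

For sharpness, take $f=x^{2N}$ and $d=2N-1$. Gauss quadrature shows that $f-h_d$ is the square of the monic Legendre polynomial. Its value at $1$ is $4^N\binom{2N}{N}^{-2}\asymp N4^{-N}$, whereas $\delta_d(f)=2\cdot4^{-N}$.

(b) If $f$ is analytic, $\delta_d(f)$ decays geometrically and (a) applies. Otherwise take $p=p_d$ and $B(\tau)=Cd^{-\beta/2}\sum_i(1+d|\tau-\theta_i|)^{-2}$. By Lemma~\ref{lem:ker} and \eqref{eq:ratio}, $\sqrt q\lesssim d\int_0^\pi B\lesssim d^{-\beta/2}$.
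\end{proof}

\section{Explicit Under-approximations}\label{sec:exp}

\subsection{A Family with Common Contact Points}

Fix $n\ge2$ and $0<\alpha\le1$. From now on $d=2N-1$, with $N$ even and large. Let $G$ be the orthogonal polynomial of degree $N$ for the weight $(1-s^2)^{(n-1)/2}$, normalized by $G(0)=1$. Its zeros are $\pm z_j$ with $0<z_1<\dots<z_{N/2}$. The classical estimates for Jacobi polynomials \cite[(4.1.1), (4.21.7), Theorems 7.32.2, 8.9.1, 8.21.8]{Sz} give, on $[-1,1]$,
\begin{equation}\label{eq:G}
|G|\lesssim\Delta^{-n/2},\qquad|G'|\lesssim d\,\Delta^{-n/2-1},\qquad G(1)^2\asymp d^n,\qquad z_j\asymp j/d .
\end{equation}
Put $\Gamma(z):=\prod_j(1+z/z_j^2)^2$, so that $\Gamma(-s^2)=G(s)^2$. For $u\ge0$, and with $c_\alpha:=\sin(\pi\alpha/2)/\pi$, define
\[
\varphi(s,u):=-(s^2+u)^{\alpha/2},\qquad
E(s,u):=c_\alpha\int_0^\infty\frac{G(s)^2\,\lambda^{\alpha/2}\,d\lambda}{\Gamma(u+\lambda)\,(s^2+u+\lambda)},\qquad H:=\varphi-E .
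\]
Thus $H\le\varphi$, with equality at the zeros of $G$. The idea of integrating extremal problems that share their nodes is familiar from Beurling--Selberg theory; see~\cite{CLV}.

\begin{lemma}\label{lem:E}
For each $u\ge0$, $H(\cdot,u)$ is a polynomial of degree less than $d$. For $|s|\le1$ and fixed integers $L\ge0$, $j\ge1$,
\begin{align}
E(s,u)&\lesssim G(s)^2\,d^{-\alpha}(1+d|s|)^{-2}(1+d^2u)^{-L},\label{eq:E1}\\
|u\,\partial_uE(s,u)|&\lesssim(1+d^2u)\,E(s,u),\label{eq:E2}\\
|\partial_u^jH(s,u)|&\lesssim d^{2j-2}\,(|s|+1/d)^{\alpha-2}\,\Delta(s)^{-n}.\label{eq:E3}
\end{align}
For $u\le d^{-2}$, the two sides of \eqref{eq:E1} are comparable.
\end{lemma}

The verification is in Appendix~\ref{ap:E}. In particular $E(1,0)\asymp d^{n-2-\alpha}$.

\subsection{Divergence on Balls and Triangles}

\begin{theorem}\label{th:tri}
Let $0<\alpha\le1$, let $d\equiv3\pmod4$ be large, and let $h_d$ be any best under-approximation. Write $e_1=(1,0,\dots,0)$.
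\begin{enumerate}
\item[(a)] If $K$ is the unit ball of $\R^n$, $n\ge2$, and $f=-|x_1|^\alpha$, then $(f-h_d)(e_1)\asymp d^{n-2-\alpha}$.
\item[(b)] If $K=\{x\in\R^2:x_1\ge-1,\ |x_2|\le1-x_1\}$ and $f=-(1+x_1)|x_1|^\alpha$, then $(f-h_d)(e_1)\asymp d^{1-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar h(s)$ be the mean of $h_d$ over the slice $K\cap\{x_1=s\}$. Checking on monomials shows that $\bar h$ is a polynomial of degree at most $d$. So $\bar h(x_1)$ is again a best under-approximation, and $\bar h(1)=h_d(e_1)$.

(a) The slices have measure proportional to $(1-s^2)^{(n-1)/2}$. The Gauss rule for this weight has degree $d$, positive weights and nodes $\pm z_j$. The under-approximation $H(x_1,0)$ equals $f$ at these nodes. By optimality, so does $\bar h$, and both polynomials are then tangent to $f$ there. These $2N$ conditions force $\bar h=H(\cdot,0)$. The error at $e_1$ is therefore $E(1,0)$.

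(b) The weight is now $1-s$. Its Radau rule has degree $2N$ and positive weights, and its nodes are $-1$ and the zeros of the polynomial $G$ for $n=3$. The same argument gives $\bar h(s)=(1+s)H(s,0)$, so the error at $e_1$ is $2E(1,0)\asymp d^{1-\alpha}$.
\end{proof}

The divergence occurs far from the singularities of $f$. In this respect it resembles Pinsky's phenomenon for spherical Fourier sums~\cite{Pinsky}.

\section{Divergence on Boxes}\label{sec:box}

Let $n\ge3$ and $K=[-1,1]^n$. Write $\one=(1,\dots,1)$ and
\[
s:=\frac1n\sum_ix_i,\qquad y:=x-s\one,\qquad r:=|y|,\qquad b:=\frac{n+3}{n+1}\in\Bigl(1,\frac32\Bigr].
\]

\begin{theorem}\label{th:box}
Let $0<\alpha\le1$ and $f:=-(s^2+r^{2b})^{\alpha/2}$. Suppose that
\[
0<\kappa<n-4+\frac8{n+3}-\alpha .
\]
Then, for all large $d\equiv3\pmod4$, every best under-approximation of $f$ satisfies $\min_Kh_d\le-d^{\kappa}$.
\end{theorem}

For rational $\alpha$, the function $f$ is built from polynomials by sums and radicals. When $n=3$, any $\alpha<1/3$ is allowed. When $n\ge4$ we may take $\alpha=1$, and then $f$ is concave and Lipschitz.

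Averaging over the slices of $K$ on which $s$ is constant does not preserve polynomials, so the method of Section~\ref{sec:exp} is not available. Instead we show that optimality forces a certain boundary measure, built from $f-h_d$, to concentrate near the vertices $\pm\one$.

\subsection{A Boundary Identity}

The function $f$ is $C^1$ away from the origin. For $V=x$ or $V=y$ we have $|V\cdot\nabla f|\lesssim|f|$, so $V\cdot\nabla f$ extends continuously by $0$ at the origin. Put
\[
f_0:=f,\qquad f_1:=\dv(fy)=(n-1)f+y\cdot\nabla f .
\]
Let $\nu$ be an optimal cubature and $e:=f-h_d$. On the pair of facets $\{|x_i|=1\}$, with surface measure $dS$, define the positive measure
\[
d\pi_i:=e\,dS+|\partial_ie|\,d\nu .
\]
The next lemma adapts the multiplier argument of Pohozaev~\cite{Poh}.

\begin{lemma}\label{lem:poh}
We have $\displaystyle\sum_i\int(1-sx_i)\,d\pi_i=\Lambda(f_1)$ and $\displaystyle\sum_i\int d\pi_i\ge m_d$.
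\end{lemma}

\begin{proof}
Let $V\in\{x,y\}$. Since $V$ is linear, $\dv(h_dV)\in\R_d[x]$. Since $e=0$ on $\supp\nu$, the divergence theorem gives
\[
\Lambda(\dv(fV))=\Lambda(\dv(eV))=\sum_i\int_{|x_i|=1}V_ix_i\,e\,dS-\int V\cdot\nabla e\,d\nu .
\]
Every point of $\supp\nu$ minimizes $e$ on $K$. At such a point other than the origin, $\partial_ie=0$ if $|x_i|<1$, and $\partial_ie=-x_i|\partial_ie|$ if $|x_i|=1$. The origin contributes nothing. Hence
\[
\Lambda(\dv(fV))=\sum_i\int V_ix_i\,d\pi_i .
\]
For $V=y$ we have $V_ix_i=1-sx_i\ge0$ on $\{|x_i|=1\}$. This proves the first claim and shows that $\Lambda(f_1)\ge0$. For $V=x$ we have $V_ix_i=1$. Euler's relation $s\partial_sf+b^{-1}r\partial_rf=\alpha f$ gives
\[
\dv(fx)=\Bigl(1+\alpha+\frac{n-1}b\Bigr)f+\Bigl(1-\frac1b\Bigr)f_1 .
\]
The second claim follows, because $\Lambda(f)=m_d$ and $b>1$.
\end{proof}

The main estimate says that $\Lambda(f_1)$ is much smaller than $m_d$. Put
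\[
M:=d^{-1-\alpha-(n-1)/b},\qquad\eta:=d^{-2/b}.
\]

\begin{proposition}\label{prop:key}
For large $d\equiv3\pmod 4$ we have $m_d\gtrsim M$. For every $\epsilon>0$, optimal cubatures satisfy $\Lambda(f_1)\lesssim d^{\epsilon}\eta M$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:box}, given Proposition~\ref{prop:key}]
Let $l:=d^{2\epsilon}\eta$, so that $l\ge d^{-2}$. By Lemma~\ref{lem:poh}, for large $d$ the sets $A_i:=\{x\in K:|x_i|=1,\ 1-sx_i\le l\}$ satisfy
\[
\sum_i\pi_i(A_i)\ge m_d-\Lambda(f_1)/l\gtrsim M .
\]
On $A_i$, every coordinate is within $nl$ of $x_i$. So $A_i$ has area $O(l^{n-1})$. In the torus, its lift has $\theta_i\in\{0,\pi\}$ and all other angles within $O(\sqrt l)$ of $\theta_i$. Lemma~\ref{lem:mass} therefore gives $\nu(A_i)\lesssim d^{-2}l^{n-1}$.

Both $f$ and $\nabla f$ are bounded on $\partial K$, and $|\partial_ih_d|\le d^2\|h_d\|_\infty$ by Markov's inequality. Thus $\pi_i(A_i)\lesssim(1+\|h_d\|_\infty)\,l^{n-1}$, and
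\[
1+\|h_d\|_\infty\gtrsim Ml^{1-n}=d^{(n-1)/b-1-\alpha-2(n-1)\epsilon}.
\]
Now $(n-1)/b-1=n-4+8/(n+3)$, and $\|h_d\|_\infty=-\min_Kh_d$ because $h_d\le f\le0$. It remains to take $\epsilon$ small.
\end{proof}

\subsection{Reduction to a Tube around the Diagonal}

Fix a small $\epsilon>0$ and set
\[
Z:=d^{\epsilon-1},\qquad\rho:=Z^{1/b},\qquad a:=(1+4\rho^2)^{-1/2}.
\]
Since $1<b\le3/2$, we may assume $d^{2\epsilon}Z\le\rho$ and $d\rho^2\le1$. We call a quantity \emph{small} if it is $O(d^{C\epsilon}\eta M)$, with $C$ depending only on $n$. The two quantities
\begin{equation}\label{eq:small}
\rho^{n+1}Z^{1+\alpha}\log d\qquad\text{and}\qquad Z^{n-1+2b}\,d^{1-\alpha}\log d
\end{equation}
are small. For the second, this follows from the choice of $b$:
\[
n-3+2b=n-1+\frac4{n+1}\ \ge\ n-1+\frac4{n+3}=\frac{n+1}b .
\]

On a fixed neighborhood of the diagonal circle of $\T^n$, we use the smooth coordinates $t\in\T$ and $v\in\one^\perp$ defined by $\theta_i=\pi/2-t-\arcsin v_i$. Then
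\[
x_i=v_i\cos t+\sqrt{1-v_i^2}\,\sin t,\qquad\sin\theta_i=\sqrt{1-v_i^2}\,\cos t-v_i\sin t .
\]
For fixed $v$, the point $x$ runs along a thin ellipse inscribed in $K$. Since $\sum_iv_i=0$,
\begin{equation}\label{eq:sy}
s=(1+O(|v|^2))\sin t,\qquad|s|\le|\sin t|,\qquad y=v\cos t+O(|v|^2|\sin t|).
\end{equation}
The \emph{tube} is the set $\{|v|\le\rho\}$. Put $\omega(t):=|\cos t|+\rho$, and note that $\Delta(a\sin t)\asymp\omega(t)$.

Write $d\mu=J(t,v)\,dt\,dv$. The Jacobian of $(t,v)\mapsto\theta$ is a constant times $1+O(|v|^2)$. In $\prod_i\sin\theta_i$, the term linear in $v$ vanishes because $\sum_iv_i=0$. So in the tube
\begin{equation}\label{eq:J}
|J(t,v)-J(t,0)|\lesssim\rho^2\omega^{n-2}.
\end{equation}
For $1/d\le R\le\rho$ and any arc or interval $I$ of length at least $1/d$, Lemma~\ref{lem:mass} gives, for every cubature,
\begin{equation}\label{eq:mass}
(\mu+\nu)\{t\in I,\,|v|\le R\}\lesssim R^{n-1}\int_I\omega^n\,dt,\qquad(\mu+\nu)\{s\in I,\,r\le R\}\lesssim R^{n-1}|I| .
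\end{equation}

For $g\in\{\varphi,E,H\}$, put $g_0:=g$ and $g_1:=(n-1)g+2b\,u\,\partial_ug$. Thus $f_j=\varphi_j(s,r^{2b})$ for $j=0,1$. Fix a smooth even function $\chi:\R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define on $\T^n$
\[
\cE_j:=\chi(|v|/\rho)\,E_j(a\sin t,|v|^{2b}),
\]
extended by zero outside the tube. In the tube $d^2|v|^{2b}\le d^{2\epsilon}$, so \eqref{eq:G} and Lemma~\ref{lem:E} give
\begin{equation}\label{eq:env}
0\le\cE_0\lesssim\frac{d^{-\alpha}\,G(a\sin t)^2}{(1+d|\sin t|)^2},\qquad G(a\sin t)^2\lesssim\omega^{-n},\qquad|\cE_1|\lesssim d^{2\epsilon}\cE_0 .
\end{equation}

\begin{proposition}\label{prop:trace}
For every cubature of degree $d$ and for $j=0,1$, the difference $\Lambda(f_j)-2^{n-1}\Lambda(\cE_j)$ is small.
\end{proposition}

The proof is in Appendix~\ref{ap:trace}. Its main point is that a trigonometric polynomial of degree $d$ in $t$, whose coefficients vary slowly with $v$, has spectrum in $\{\|k\|_1\le d\}$ up to a negligible error. The under-approximations $H$ on the individual ellipses can therefore be glued together with no loss of degree.

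\subsection{Proof of Proposition~\ref{prop:key}}

\paragraph{A cubature that nearly annihilates $\cE_0$.}
The ellipsoid $\Omega:=\{s^2+r^2/(4\rho^2)\le a^2\}$ lies in $K$, since on it $|x_i|\le|s|+r\le a\sqrt{1+4\rho^2}=1$. It is an affine image of the ball. As in the proof of Theorem~\ref{th:tri}(a), the Gauss rule yields a positive measure, carried by the slices $\Omega\cap\{s=\pm az_j\}$, that agrees with $\mu|_\Omega$ on $\R_d[x]$. Adding $\mu|_{K\setminus\Omega}$ gives a cubature $\nu'$ of degree $d$ on $K$.

We claim that at every point of $\supp\nu'$ in the tube,
\begin{equation}\label{eq:claim}
G(a\sin t)^2\lesssim d\rho^2\,|\sin t|\,\omega^{-n-1}.
\end{equation}
Let $C_1$ be a large constant. If $|\cos t|\le C_1\rho$, then $d\rho^2|\sin t|/\omega\gtrsim d\rho\ge1$, and \eqref{eq:claim} follows from \eqref{eq:env}. Otherwise \eqref{eq:sy} gives $r\le\sqrt2\,\rho|\cos t|$, so
\[
s^2+\frac{r^2}{4\rho^2}\le1-\frac{\cos^2t}2<1-4\rho^2\le a^2 .
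\]
The point is then interior to $\Omega$, and hence $G(s/a)=0$. Both $s/a$ and $a\sin t$ equal $(1+O(\rho^2))\sin t$, and $\Delta\asymp\omega$ between them. The bound on $G'$ gives $|G(a\sin t)|\lesssim d\rho^2|\sin t|\,\omega^{-n/2-1}$. Multiplying by $|G(a\sin t)|\lesssim\omega^{-n/2}$ proves \eqref{eq:claim}.

By \eqref{eq:mass}, \eqref{eq:env} and \eqref{eq:claim},
\[
\int\cE_0\,d\nu'\lesssim d^{-\alpha}\rho^{n+1}\int_\T\frac{dt}{(1+d|\sin t|)\,\omega(t)}\lesssim d^{-1-\alpha}\rho^{n+1}\log d,
\]
which is small.

\paragraph{The value $m_d$.}
Let $\nu$ be optimal, so that $\int f\,d\nu\le\int f\,d\nu'$. Proposition~\ref{prop:trace}, applied to both cubatures, shows that $\int\cE_0\,d\nu$ exceeds $\int\cE_0\,d\nu'$ by at most a small quantity. With \eqref{eq:env} we conclude that
\begin{equation}\label{eq:nu}
\int\cE_0\,d\nu\quad\text{and}\quad\int|\cE_1|\,d\nu\quad\text{are small.}
\end{equation}
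Hence $m_d-2^{n-1}\int\cE_0\,d\mu$ is small. For a suitable constant $c>0$ we have $G\ge1/2$ on $[-c/d,c/d]$. By Lemma~\ref{lem:E}, $\cE_0\gtrsim d^{-\alpha}$ on $\{|t|\le c/d,\ |v|\le d^{-1/b}\}$. So $\int\cE_0\,d\mu\gtrsim M$, and $m_d\gtrsim M$ if $\epsilon$ is small enough.

\paragraph{The value $\Lambda(f_1)$.}
By Proposition~\ref{prop:trace} and \eqref{eq:nu}, it suffices to show that $\int\cE_1\,d\mu$ is small. We have
\[
\cE_1=\chi(|v|/\rho)\,\dv_v\bigl(E(a\sin t,|v|^{2b})\,v\bigr).
\]
Where the gradient of the cutoff is nonzero, $d^2|v|^{2b}\gtrsim d^{2\epsilon}$, so $E=O(d^{-\infty})$ there by \eqref{eq:E1}. Integration by parts in $v$ gives $\iint\cE_1J(t,0)\,dt\,dv=O(d^{-\infty})$. By \eqref{eq:J} and \eqref{eq:env}, the remaining part is at most a constant times
\[
d^{2\epsilon-\alpha}\rho^{n+1}\int_\T\frac{dt}{(1+d|\sin t|)^2\,\omega(t)^2}\lesssim d^{2\epsilon-\alpha}\rho^{n+1}\Bigl(\frac1d+\frac1{d^2\rho}\Bigr),
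\]
which is small. Since $\epsilon$ can be taken arbitrarily small, the proposition follows.\qed

\section{Consequences for the Template Method}\label{sec:tem}

For fixed $d$, the SOS hierarchy of \cite[Sect.~4.2.2]{AGMW} produces under-approximations $h_{dk}\in\R_d[x]$ whose $L_1$ errors tend to $m_d$ as the relaxation order $k$ grows.

\begin{corollary}
Let $f$, $\kappa$ and $d$ be as in Theorem~\ref{th:box}, with $\alpha$ rational. Then $\limsup_{k\to\infty}\min_Kh_{dk}\le-d^\kappa$.
\end{corollary}

\begin{proof}
The sequence $(h_{dk})_k$ is bounded in a finite-dimensional space, and its accumulation points are best under-approximations.
\end{proof}

So when the $L_1$ reduction is used, the uniform convergence and the convergence of optimal values stated in \cite[Sect.~4.4 and Appendix~B.1]{AGMW} fail in every dimension $n\ge3$. In dimension six, that of the Flyspeck inequalities treated there, Theorem~\ref{th:box} gives a concave Lipschitz example with any $\kappa<17/9$. The bounds certified by the method remain valid, since each $h_{dk}$ does lie below $f$.

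One extra scalar variable restores uniform convergence.

\begin{proposition}
Let $K$ be a convex body, $f\in C(K)$ and $\lambda>0$. If $(h,\tau)\in\R_d[x]\times\R$ minimizes $\int(f-h)\,d\mu+\lambda\tau$ subject to $0\le f-h\le\tau$ on $K$, then $\|f-h\|_\infty\le2(1+\mu(K)/\lambda)\,\delta_d(f)$.
\end{proposition}

\begin{proof}
A best uniform approximation, lowered by $\delta_d(f)$, is feasible with $\tau=2\delta_d(f)$. So at the optimum $\lambda\tau\le2(\mu(K)+\lambda)\delta_d(f)$.
\end{proof}

Both constraints are polynomial inequalities on the lifted set of~\cite{AGMW}, and they can be made strict at arbitrarily small cost. By Putinar's theorem~\cite{Put}, the values of the corresponding SOS relaxations converge to the optimum.

\section{Conclusion}

Best $L_1$ under-approximations of continuous semialgebraic functions converge uniformly on an interval. They can be unbounded on a triangle and on every box of dimension at least three, and a penalty on the uniform error removes the defect.

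We have not settled the case of the square, where the exponent produced by our argument is negative. Nor do we claim that the exponent of Theorem~\ref{th:box} is the largest possible. It would be interesting to know whether the exponent $n-2-\alpha$ found on the ball can be reached on the box by functions of the same H\"older regularity.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:ker}}\label{ap:ker}

By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sz}, $q$ is a sum of two terms $wg^2$ of degree at most $d$, where $w\in\{1,\,1\pm x,\,1-x^2\}$. Consider one of them and put $L=\lfloor(d-\deg w)/2\rfloor$. Let $p_j$ be the orthonormal polynomials for $w$, and $\cK(x,x')=\sum_{j\le L}p_j(x)p_j(x')$. Since $\nu$ has degree $d$, we have $g(x)=\int g(x')\cK(x,x')w(x')\,d\nu(x')$. Therefore
\begin{equation}\label{eq:rep}
\sqrt{w(x)}\,|g(x)|\le\int\sqrt{q(x')}\,\sqrt{w(x)w(x')}\,|\cK(x,x')|\,d\nu(x').
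\end{equation}
We claim that, for $x=\cos\theta$ and $x'=\cos\tau$,
\begin{equation}\label{eq:K}
\sqrt{w(x)w(x')\Delta(x)\Delta(x')}\,|\cK(x,x')|\lesssim\min\bigl(d,|\theta-\tau|^{-1}\bigr).
\end{equation}
The Jacobi estimates \cite[(4.21.7), Theorem 7.32.2]{Sz} give
\[
\sqrt{w\Delta}\,|p_j|\lesssim1\quad(j\le L),\qquad\sqrt{w\Delta}\,(1-x^2)|p_L'|\lesssim d\sqrt{1-x^2}.
\]
The first of these yields the bound $d$ in \eqref{eq:K}. By \cite[(4.5.7)]{Sz}, $p_{L+1}=(a_Lx+b_L)p_L+c_L(1-x^2)p_L'$ with $a_L=O(1)$ and $c_L=O(1/d)$. Inserting this in the Christoffel--Darboux formula bounds the left side of \eqref{eq:K} by a constant times
\[
1+\frac{\sin\theta+\sin\tau}{|\cos\theta-\cos\tau|}=1+\cot\frac{|\theta-\tau|}2 .
\]
This proves \eqref{eq:K}. By Lemma~\ref{lem:mass}, an arc of length $1/d$ at $\tau$ has $\nu$-measure $O(\Delta(\cos\tau)/d)$. Summing over such arcs in \eqref{eq:rep} proves the lemma.\qed

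\subsection{Proof of Lemma~\ref{lem:pui}}\label{ap:pui}

The function $\Phi=f\circ\cos$ is analytic on $\T$ outside a nonempty finite symmetric set of points $\theta_i$. At each $\theta_i$ it has convergent one-sided Puiseux expansions. Group their terms into positively homogeneous functions of $u=\theta-\theta_i$. Let $\beta$ be the least degree, over all $i$, of a term that is not a polynomial in $u$. Continuity gives $\beta>0$.

Let $\Psi$ be such a term of degree $\beta$, occurring at $\theta_i$. Its Fourier transform is homogeneous and is not supported at $0$. So there is a Schwartz function $k$ with $\hat k=0$ near $[-1,1]$ and $\int\Psi k\ne0$. For every trigonometric polynomial $P$ of degree at most $d$,
\[
\int(\Phi-P)(\theta_i+u/d)\,k(u)\,du=d^{-\beta}\Bigl(\int\Psi k+o(1)\Bigr),
\]
because $k$ annihilates the contribution of $P$ and all algebraic polynomials. Hence $\delta_d(f)\gtrsim d^{-\beta}$.

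Next write $\Phi=\Phi_0+\sum_iR_i$, where $\Phi_0$ is smooth and $R_i$ is a cutoff times the part of degree at least $\beta$ of the expansion at $\theta_i$. With $\sigma$ the distance from $\theta$ to $\theta_i$, we have $|R_i^{(j)}(\theta)|\lesssim\sigma^{\beta-j}$ for $\sigma>0$. Let $k$ now be an even Schwartz function whose Fourier transform is real, supported in $[-1,1]$ and equal to $1$ near $0$. Put $Sg(\theta)=\int g(\theta-u/d)k(u)\,du$. Then $S\Phi_0-\Phi_0=O(d^{-\infty})$, and
\[
|SR_i-R_i|\lesssim d^{-\beta}(1+d\sigma)^{-4}.
\]
For $d\sigma\le1$ this follows from $|R_i|\lesssim\sigma^\beta$. For $d\sigma>1$, use Taylor's formula of order at least $\beta+4$ on $|u|\le d\sigma/2$, together with the vanishing moments and the rapid decay of $k$. For a large constant $C$, the even trigonometric polynomial $S\Phi+Cd^{-\beta}\sum_iW(\cdot-\theta_i)$, with $W$ as in \eqref{eq:W}, defines the required $p_d$.\qed

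\subsection{Proof of Lemma~\ref{lem:E}}\label{ap:E}

The identity $X^{\alpha/2}=c_\alpha\int_0^\infty\bigl(1-\frac{\lambda}{X+\lambda}\bigr)\lambda^{\alpha/2-1}d\lambda$ gives
\begin{equation}\label{eq:H}
H(s,u)=c_\alpha\int_0^\infty\bigl(\lambda\,Q_s(u+\lambda)-1\bigr)\lambda^{\alpha/2-1}d\lambda,\qquad Q_s(z):=\frac{1-\Gamma(-s^2)/\Gamma(z)}{s^2+z}.
\end{equation}
For each $z>0$, $Q_s(z)$ is a polynomial in $s$ of degree at most $2N-2$. Hence so is $H$.

Since $z_j\asymp j/d$, we have for all fixed $j$ and $L$
\begin{equation}\label{eq:Gam}
|(1/\Gamma)^{(j)}(z)|\lesssim\frac{d^{2j}}{\Gamma(z)}\lesssim d^{2j}\quad(z\ge-z_1^2/4),\qquad(1+d^2z)^L\lesssim\Gamma(z)\le e^{Cd^2z}\quad(z\ge0).
\end{equation}
To get \eqref{eq:E1}, use $\Gamma(u+\lambda)\gtrsim(1+d^2u)^L(1+d^2\lambda)^2$ and $s^2+u+\lambda\ge\max(s^2,\lambda)$. For the reverse inequality, integrate over $d^{-2}\le\lambda\le2d^{-2}$ only. Differentiation under the integral sign gives \eqref{eq:E2}.

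If $|s|\ge z_1/2$, then $|\partial_u^j\varphi|\lesssim|s|^{\alpha-2j}$ and $|\partial_u^jE|\lesssim d^{2j}E$. So \eqref{eq:E3} follows from \eqref{eq:E1} and \eqref{eq:G}.

If $|s|<z_1/2$, write $Q_s(z)=-G(s)^2\int_0^1(1/\Gamma)'(-s^2+\tau(s^2+z))\,d\tau$. By \eqref{eq:Gam}, $|Q_s^{(j)}(z)|\lesssim d^{2j+2}$ for $z\ge0$. For $z\ge d^{-2}$, the definition of $Q_s$ and \eqref{eq:Gam} give $|Q_s^{(j)}(z)|\lesssim z^{-j-1}$. Differentiating \eqref{eq:H}, we obtain
\[
|\partial_u^jH|\lesssim\int_0^\infty\lambda^{\alpha/2}(d^{-2}+\lambda)^{-j-1}d\lambda\lesssim d^{2j-\alpha},
\]
which is \eqref{eq:E3} in this range.\qed

\subsection{Proof of Proposition~\ref{prop:trace}}\label{ap:trace}

Call a smooth function $\Phi$, depending on $d$, \emph{slow} if $|\partial^\gamma\Phi|\le C_\gamma\,d^{C}Z^{-|\gamma|}$ for all multi-indices $\gamma$, with $C$ independent of $\gamma$. On $\R^n$, put $\bar\theta=\frac1n\sum_i\theta_i$.

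\begin{lemma}\label{lem:slow}
Let $\Phi$ be a smooth function on $\T^n$. Suppose that either
\begin{enumerate}
\item[(i)] $\Phi$ is slow, or
\item[(ii)] for some integer $\ell$ with $|\ell|\le d$, we have $\Phi(\theta+\tau\one)=e^{i\ell\tau}\Phi(\theta)$ for all $\tau$, and $e^{-i\ell\bar\theta}\Phi$ is slow on $\R^n$.
\end{enumerate}
Then $\Lambda(\Phi)=O(d^{-\infty})$, uniformly in $\ell$ and in the cubature.
\end{lemma}

\begin{proof}
Put $\ell=0$ in case (i). Integration by parts gives $|\hat\Phi(k)|\lesssim d^C(Z|k-\ell\one/n|)^{-L}$ for each $L$. Since $dZ=d^\epsilon$, by \eqref{eq:kill} it is enough to show that $|k-\ell\one/n|\gtrsim d$ whenever $\hat\Phi(k)\ne0$ and $\|k\|_1>d$. This is clear if $|\ell|\le d/2$. Otherwise we are in case (ii), where $\hat\Phi(k)\ne0$ forces $\sum_ik_i=\ell$. As $\|k\|_1>|\ell|$, some $k_i$ has the sign opposite to that of $\ell$. Then $|k_i-\ell/n|\ge d/2n$.
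\end{proof}

Fix $j\in\{0,1\}$ and define
\[
F:=\chi(|v|/\rho)\,\varphi_j(a\sin t,|v|^{2b}),\qquad\cH:=\chi(|v|/\rho)\,H_j(a\sin t,|v|^{2b}),\qquad\psi:=\chi(s/Z)\,\chi(4r/\rho).
\]
Then $F=\cH+\cE_j$. We show that each term on the right of
\[
\Lambda(f_j)-2^{n-1}\Lambda(\cE_j)=\Lambda((1-\psi)f_j)-2^{n-1}\Lambda((1-\psi)F)+\bigl[\Lambda(\psi f_j)-2^{n-1}\Lambda(\psi F)\bigr]+2^{n-1}\Lambda(\cH)
\]
is small.

To remove the singularity along the diagonal, put $U(v):=|v|^{2b}(1-\chi(|v|/Z))$. A superscript $\flat$ means that the argument $r^{2b}$ or $|v|^{2b}$ is replaced by $U(y)$ or $U(v)$. The function $U$ vanishes for $|v|\le Z/2$ and satisfies $|\partial^\gamma U|\lesssim|v|^{2b-|\gamma|}$. With $X=s^2+u$ we have $\varphi_0=-X^{\alpha/2}$ and $\varphi_1=-(n-1)X^{\alpha/2}-b\alpha\,uX^{\alpha/2-1}$. Hence
\begin{equation}\label{eq:phi}
|\partial_u\varphi_j|\lesssim|s|^{\alpha-2},\qquad|s\,\partial_s\varphi_j|+|u\,\partial_u\varphi_j|\lesssim X^{\alpha/2}.
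\end{equation}

\paragraph{First term.}
Where $\psi\ne1$, either $|s|\ge Z/2$ or $r\ge\rho/8$. In both cases $X:=s^2+U(y)\gtrsim Z^2$. The derivatives of order $\gamma$ of $s^2$ and of $U(y)$ are then $O(XZ^{-|\gamma|})$. For $U$ this is clear when $r\ge Z$, and it follows from $Z^{2b}\le Z^2$ when $r\le Z$. So $(1-\psi)f_j^\flat$ is slow as a function of $x$, hence of $\theta$, and Lemma~\ref{lem:slow}(i) applies to it.

The difference $(1-\psi)(f_j-f_j^\flat)$ is supported in $\{r\le Z,\ |s|\ge Z/2\}$, and it is $O(Z^{2b}|s|^{\alpha-2})$ by \eqref{eq:phi}. By \eqref{eq:mass}, its norm in $L_1(\mu+\nu)$ is $O(Z^{n-1+2b}d^{1-\alpha}\log d)$. This is small by \eqref{eq:small}.

\paragraph{Second term.}
In the tube, \eqref{eq:sy} gives $|s|\le|\sin t|$ and $r\le2|v|$. So $\psi\ne1$ implies $|\sin t|\ge Z/2$ or $|v|\ge\rho/16$. The argument for the first term applies with $(a\sin t,v)$ in place of $(s,y)$.

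\paragraph{Third term.}
On $\T^n$, the support of $\psi$ has $2^n$ components, each within $O(\rho)$ of a point $(\pm\frac\pi2,\dots,\pm\frac\pi2)$. Sign changes permute them, so they contribute equally to $\Lambda(\psi f_j)$. Only the two components near $\pm\frac\pi2\one$ meet the tube. If $A$ is their union, the third term equals $2^{n-1}\int_A\psi\,(f_j-F)\,d(\mu-\nu)$.

On $A$, \eqref{eq:sy} gives $|\sin t|\lesssim Z$ and
\[
s=(1+O(\rho^2))\,a\sin t,\qquad r=(1+O(\rho^2))\,|v|.
\]
In particular $|v|\le\rho/2$, so $\chi(|v|/\rho)=1$. By \eqref{eq:phi}, $|f_j-F|\lesssim\rho^2Z^\alpha$ on $A$. By \eqref{eq:mass}, $(\mu+\nu)(A)\lesssim Z\rho^{n-1}$. The third term is thus $O(\rho^{n+1}Z^{1+\alpha})$, which is small.

\paragraph{Fourth term.}
The difference $\cH-\cH^\flat$ is supported in $\{|v|\le Z\}$. By \eqref{eq:E3},
\[
|\cH-\cH^\flat|\lesssim d^{2\epsilon}Z^{2b}\,(|\sin t|+1/d)^{\alpha-2}\,\omega^{-n}.
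\]
By \eqref{eq:mass} and \eqref{eq:small}, its contribution is small.

It remains to treat $\cH^\flat$. By Lemma~\ref{lem:E}, $\cH^\flat=\sum_{|\ell|\le d}c_\ell(v)e^{-i\ell t}$. For $u\le1$ and $p\ge0$ we have $|\partial_u^pH_j|\lesssim d^{C}d^{2p}$, with $C$ independent of $p$. For $|v|\le\rho$ and $\gamma\ne0$,
\[
d^2|\partial^\gamma U|\lesssim d^2\rho^{2b-1}Z^{1-|\gamma|}=\frac{d^{2\epsilon}Z}{\rho}\,Z^{-|\gamma|}\le Z^{-|\gamma|}.
\]
By the chain rule, the coefficients $c_\ell(v)$ are slow, uniformly in $\ell$.

The translation $\theta\mapsto\theta+\tau\one$ fixes $v$ and replaces $t$ by $t-\tau$. On each component of the preimage of the tube in $\R^n$, the function $e^{-i\ell\bar\theta}e^{-i\ell t}$ is a unimodular constant times $e^{i\ell\zeta(v)}$, where $\zeta(v)=\frac1n\sum_i\arcsin v_i$. Since $\sum_iv_i=0$, $\zeta$ vanishes to third order at $0$. The first derivatives of $\ell\zeta$ are therefore $O(d\rho^2)=O(1)$, and the higher ones are $O(d)=O(Z^{-2})$. So $e^{i\ell\zeta}$ is slow on the tube.

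Each term $c_\ell(v)e^{-i\ell t}$ thus satisfies hypothesis (ii) of Lemma~\ref{lem:slow}. Summing over $\ell$ gives $\Lambda(\cH^\flat)=O(d^{-\infty})$.\qed

\end{document}
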